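# One-Hidden-Layer Bitwise Polar Decoders: A Width Law for Posterior Regression and a Block-Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the width that a one-hidden-layer network needs to fit the bitwise posteriors of a polar code. The setting is a nonsystematic code of length $N=2^n$ on a fixed binary-input Gaussian channel, with one predictor per information bit and the preceding bits as side input. For the standard construction at a fixed rate $R$ below the capacity $I$, the least width $B$ whose unclipped outputs attain a fixed posterior mean-squared error (MSE) in $(0,1)$ at every position satisfies
$$\log_2\log_2B=\frac n2-\frac{\sqrt n}{2}\,\mathrm Q^{-1}(R/I)+o(\sqrt n).$$
The lower bound permits arbitrary real weights and any activations of at most exponential growth. Two further results concern the block-error rate (BLER). First, one-hidden-layer rectified linear unit (ReLU) predictors of width $B$ have BLER at least $\exp(-\mathcal O(\log^2(BN)))$, again for arbitrary weights. Second, after $o(N)$ more positions are frozen, four hidden layers with $N^{2+o(1)}$ neurons per predictor attain BLER $2^{-N^\beta}$ for any fixed $\beta\in(0,1/2)$. On the same code, one hidden ReLU layer needs width $2^{\Omega(N^{\beta/2})}$ for this reliability. All results are asymptotic in $N$.

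**Index Terms**—Polar codes, neural decoding, over-parameterized neural networks, error floor, depth separation.

## I. Introduction

A bitwise neural decoder replaces each decision of successive cancellation (SC) by the sign of a trained predictor. Zhu, Xu and You [1] connect the posterior MSE of these predictors to sequential reliability. Their analytical model is a one-hidden-layer over-parameterized neural network (ONN), which they train on an $(8,4)$ code. Their longer codes use a different architecture.

This leaves open how wide an ONN must be before a good predictor exists at all. Convergence on a fixed training set does not answer the question, and a statistical certificate only assesses predictors that are already available. The answer for posterior regression is $2^{N^{1/2+o(1)}}$ at every fixed rate below capacity. Reliability comparable to SC also requires a width exponential in a power of $N$, even when only the output signs are used.

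### A. Conventional Polar Decoding

SC decoding achieves capacity [2], with BLER below $2^{-N^\beta}$ for every $\beta<1/2$ [3]. The rate enters the second-order term of this exponent [4]. The translation symmetry of polar codes [5] supports the lower bounds below. The upper bounds adapt Reed's disjoint majority votes [6], staged polarization [7] and early termination of the SC recursion [8].

### B. Deep Learning for Polar Decoding

Experiments with multilayer perceptrons show a cost that grows exponentially with the number of information bits [9]. Curricula extend the accessible lengths [10], and networks that store the codebook decode optimally at exponential size [11]. These works assess particular constructions and do not give lower bounds over all weights.

### C. Approximation Theory

Exponential squared-error lower bounds for one hidden layer are known for a heavy-tailed law [12], under weight restrictions [13], [14], and on domains of exponential radius [15]. The closest result is by Zhu and Ren [16]. They treat unrestricted ReLU weights for the parity of independent signs under small bounded noise, and arbitrary activations on a uniform cube. Two devices used below have counterparts in [16]: a rank bound for derivative matrices, and the ordering of breakpoints on a generic line.

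Both lower bounds in [16] concern independent coordinates. In decoding, the code prescribes dependent coordinates and the channel prescribes unbounded noise. Moreover, a squared-error lower bound does not bound BLER, since a score may have the correct sign and a very inaccurate magnitude.

### D. Contributions

Three results are proved for nonsystematic polar codes on a fixed Gaussian channel.

- Proposition 4.2 gives the width law in the abstract. Below this width, a positive fraction of the predictors have asymptotically no smaller MSE than the zero function, whatever the training method. At this width, ONNs match the SC error exponent through its second-order term.
- Proposition 5.2 gives the BLER floor $\exp(-\mathcal O(\log^2(BN)))$ for one hidden ReLU layer. It assumes no bound on weights, precision or margins. It covers all monotone information sets of rate bounded away from zero, including the standard and Reed–Muller sets.
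- Proposition 5.3 removes the floor with four hidden layers and polynomial size, at a vanishing rate loss.

The upper bounds establish that suitable weights exist, and make no claim about training. The floor does not exclude a slowly vanishing BLER at polynomial width. The constants are too weak to give numerical bounds for short codes.

### E. Paper Outline

Section II defines the model. Sections III and IV establish the width law, and Section V treats block errors. Section VI lists the remaining gaps. The appendices contain an approximation argument and the proof of the error floor.

### F. Notation

The Euclidean norm of a vector is $|x|$, and $\|T\|$ is the Frobenius norm of a tensor. The contraction of $j$ indices of $T$ with $x$ is $T[x^{\otimes j}]$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Write $(t)_+=\max\{t,0\}$, $\mathbb I(\cdot)$ for an indicator and $\mathrm Q$ for the Gaussian tail function. Unmarked logarithms are natural.

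## II. Polar Decoding and Shallow Bitwise Prediction Model

### A. System Model and Polar Construction

The source word $u\in\{0,1\}^N$ is uniform on an information set $\mathcal A$ and zero elsewhere. The codeword, signal and observation are
$$x=u\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes n},\qquad S_p=(-1)^{x_p},\qquad Y=S+\sigma\xi,$$
where $\xi$ is a standard Gaussian vector. The noise level $\sigma>0$ is fixed, and $I$ is the channel capacity.

The *digits* of position $i$ are the $n$ binary digits of $i-1$, most significant first. Let $Z_i^{(m)}$ be the Bhattacharyya parameter of the synthetic channel selected by the first $m$ digits, and put $Z_i=Z_i^{(n)}$. The following facts are used.

- **(P1)** A digit 1 squares the parameter, and a digit 0 does not decrease it. For uniform random digits, $Z^{(m)}$ converges almost surely to a $\{0,1\}$-valued limit, which is zero with probability $I$. Given the true prefix, SC errs at position $i$ with probability at most $Z_i$ [2].
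- **(P2)** For fixed $\beta\in(0,1/2)$, the fraction of positions with $Z_i\le2^{-N^\beta}$ tends to $I$ [3]. For fixed real $t$, the fraction with $Z_i\le2^{-2^{n/2+t\sqrt n/2}}$ tends to $I\,\mathrm Q(t)$ [4].
- **(P3)** Changing a digit from 0 to 1 upgrades the synthetic channel and therefore does not increase any $Z_i^{(m)}$ [5].

An information set is *monotone* if it is closed under changing digits from 0 to 1. For $0<R<I$, the *standard set* consists of the $\lfloor RN\rfloor$ positions with the smallest $Z_i$, with ties resolved toward larger indices. It is monotone by (P3). By (P2),
$$\max_{i\in\mathcal A}Z_i=2^{-2^{e_n+o(\sqrt n)}},\qquad e_n=\frac n2+\frac{\sqrt n}2\,\mathrm Q^{-1}(R/I).\tag{1}$$
The SC BLER has the same form [4].

### B. Shallow Bitwise Predictors

A predictor $F_i(y,u^{i-1})$ decides $\hat u_i=\mathbb I(F_i\ge0)$. A *bank* contains one predictor per information position. As in [1], the signed bit, posterior target and posterior MSE are
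$$V_i=2u_i-1,\qquad r_i^\star=\mathbb E[V_i\mid Y,u^{i-1}],\qquad E_i=\mathbb E(F_i-r_i^\star)^2 .$$
Here $F_i$ is unclipped and receives the true prefix. Let $P_i$ be its error probability on that prefix. The first-error identity [1, Sec. III-C] gives
$$\max_iP_i\le P_{\rm BLER}\le\sum_iP_i.\tag{2}$$

A *ridge predictor* of width $B$ has, for each prefix value, the form
$$F(y)=\sum_{j=1}^B\phi_j(w_j\cdot y),\tag{3}$$
where each $\phi_j$ is measurable and grows at most exponentially. The growth constants and the vectors $w_j$ are unrestricted. A *ReLU predictor* has $\phi_j(t)=c_j(t+b_j)_+$.

The lower bounds allow all these parameters to depend arbitrarily on the prefix, so they cover the network of [1, Sec. IV]. In the upper bound, an *ONN* is an ordinary one-hidden-layer ReLU network on $[y,u^{i-1}]$, with biases and free output weights.

### C. Structure Conditional on the Prefix

Let $x$ be uniform on a coset of a binary linear code $\mathcal C$, let $S=(-1)^x$, and let $V=V(x)\in\{\pm1\}$. Call $(S,V)$ a *$(\nu,d)$-source* if two conditions hold.

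- **(S1)** $S$ is a sum of $\nu$ possibly dependent centered Gaussian vectors, each with a coordinate projection as its covariance.
- **(S2)** There is a random $c\in\mathcal C$ such that $V(x+c)=-V(x)$ for every $x$, and $\mathbb P(c_p=1)\le1/d$ for every coordinate $p$.

By (S1) and Hölder's inequality, $w\cdot Y$ is subgaussian with scale $(\nu+\sigma)|w|$. By (S2), $V$ is uniform and $d\le N$. Gaussian decompositions of general subgaussian vectors are developed in [17], [18]. An elementary one suffices here.

**Proposition 2.1 (Conditional polar source).** *Let $\mathcal A$ be monotone and $i\in\mathcal A$. Let $k_i=|\{j\in\mathcal A:j\ge i\}|$, and let $\log_2d_i$ be the number of zero digits of $i$. Conditional on any prefix value, $(S,V_i)$ is a $(4\lceil N/k_i\rceil,d_i)$-source.*

*Proof.* The conditional codeword is uniform on a coset of the code $\mathcal C$ spanned by the rows $j\in\mathcal A$ with $j\ge i$. Index coordinates by $p\in\mathbb F_2^n$. Row $j$ is the function $\prod_l(1+p_l)$, with the product over the zero digits of $j$. Translating $p$ adds rows obtained by changing some of these digits to 1. Those rows belong to $\mathcal A$ and come later. Thus $\mathcal C$ is translation invariant, and every translate of row $i$ flips $u_i$. This row has weight $N/d_i$, so a uniform translate satisfies (S2).

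Translate a set of $k_i$ linearly independent coordinates of $\mathcal C$ at random. Averaging shows that every coordinate set $\mathcal T$ has rank at least $k_i|\mathcal T|/N$. A matroid with $|\mathcal T|\le r\operatorname{rank}(\mathcal T)$ for all $\mathcal T$ can be partitioned into $r$ independent sets [19]. The coordinates therefore split into $\lceil N/k_i\rceil$ groups, each carrying independent uniform signs.

Split each group by independent fair coins. This writes its signal as a sum of two vectors, each having independent entries with probabilities $(1/4,1/2,1/4)$ on $(-1,0,1)$. Such an entry is a difference of two standard Gaussians. Indeed, let $\varphi$ be the Gaussian density and normalize $\min\{\varphi(t),\varphi(t+1)\}$ to mass $1/4$. The normalizing factor is below $1/2$ because $2\mathrm Q(1/2)>1/2$. Place this measure on the pairs $(t,t+1)$ and on the pairs $(t+1,t)$, and complete both marginals to $\varphi$ on the diagonal. Applying this coupling coordinatewise proves (S1). ∎

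## III. Regression Limits of Shallow Predictors

Fix a $(\nu,d)$-source and a predictor (3). Large terms in (3) may cancel, so the neurons cannot be bounded separately. The argument uses only the dimensions of the spaces
$$\mathcal W_k=\operatorname{span}\{w_j^{\otimes k}:j\le B\},\qquad \mathcal W_0=\mathbb R.$$

### A. Codeword Size Along the Hidden Weights

Let $\rho_k(s)$ be the norm of the orthogonal projection of $s^{\otimes k}$ onto $\mathcal W_k$. The tensors in $\mathcal W_{k+j}$ are symmetric and lie in $\mathcal W_k\otimes\mathcal W_j$. Hence
$$\|T[s^{\otimes j}]\|\le\rho_j(s)\|T\|\quad(T\in\mathcal W_{k+j}),\tag{4}$$
$$\rho_k(s_1+\dots+s_\nu)\le\sum_{k_1+\dots+k_\nu=k}\binom{k}{k_1,\dots,k_\nu}\prod_a\rho_{k_a}(s_a).\tag{5}$$
Inequality (4) also holds for complex coefficients. Define
$$A=4\nu^{3/2},\qquad\Gamma(s)=\sup_{k\ge0}\frac{\rho_k(s)}{A^k\sqrt{k!}}\ge1.$$

**Proposition 3.1 (Moments independent of block length).** *For every $k$, $\|\rho_k(S)\|_2\le B^\nu(A/2)^k\sqrt{k!}$. Consequently, $\mathbb E\Gamma(S)^2\le2B^{2\nu}$.*

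*Proof.* Let $X$ be centered Gaussian with a projection $\Pi$ as its covariance, and let $T\in\mathcal W_k$ have unit norm. Wick's formula writes $\mathbb E\,T[X^{\otimes k}]^2$ as a sum over $(2k-1)!!\le2^kk!$ pairings. A pairing with $l$ internal pairs in each copy of $T$ contributes at most $\|T[\Pi^{\otimes l}]\|^2$.

Fix the other $k-2l$ indices of $T$. The resulting $N^l\times N^l$ matrix has rank at most $B$. Its inner product with the projection $\Pi^{\otimes l}$ is thus at most $\sqrt B$ times its Frobenius norm. Summing over the fixed indices bounds each pairing by $B$. Summing over an orthonormal basis of $\mathcal W_k$ then gives $\mathbb E\rho_k(X)^2\le B^22^kk!$.

Gaussian hypercontractivity states that $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for polynomials of degree at most $k$ and $p\ge2$ [20]. It extends to vector-valued polynomials by Minkowski's inequality. Hence $\|\rho_k(X)\|_{2\nu}\le B(4\nu)^{k/2}\sqrt{k!}$. Now (S1), (5) and Hölder's inequality prove the first claim. Bounding the supremum in $\Gamma^2$ by a sum proves the second. ∎

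### B. Continuation of the Smoothed Output

Put
$$\bar F(s)=\mathbb EF(s+\sigma\xi),\qquad H(s)=\|F(s+\sigma\xi)\|_2 .$$
Each smoothed activation is entire. Thus $\bar F$ extends to $\mathbb C^N$, and its derivative tensor $\nabla^k\bar F$ lies in the complex span of $\mathcal W_k$. Parseval's identity for the Hermite expansion reads
$$\sum_{k\ge0}\frac{\sigma^{2k}}{k!}\|\nabla^k\bar F(s)\|^2=H(s)^2.\tag{6}$$
A codeword is at distance $\sqrt N$ from the origin. Nevertheless, a constant number of Taylor steps carries (6) across this distance.

**Proposition 3.2 (Continuation along a codeword).** *Let $J=\lceil36A^2/\sigma^2\rceil$. For all $s$, all $k$ and all complex $|\lambda|\le2$,*
$$\|\nabla^k\bar F(\lambda s)\|\le(2\Gamma(s))^JH(s)\sqrt{k!}\,(2/\sigma^2)^{k/2}.\tag{7}$$

*Proof.* Suppose that $\|\nabla^k\bar F(z)\|\le L\sqrt{k!}\,t^{-k/2}$ for all $k$. Take a complex $h$, put $a=A|h|/\sqrt t$, and assume $2a^2\le1/2$. Taylor expansion and (4) give
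$$\|\nabla^k\bar F(z+hs)\|\le\Gamma(s)L\sqrt{k!}\,t^{-k/2}\sum_{j\ge0}a^j\binom{k+j}{j}^{1/2}.$$
Cauchy–Schwarz with weights $2^{-j}$ bounds the sum by
$$\sqrt2\,(1-2a^2)^{-(k+1)/2}\le2(1-2a^2)^{-k/2}.$$
The hypothesis therefore holds at $z+hs$ with $(L,t)$ replaced by $(2\Gamma(s)L,\ t-2A^2|h|^2)$.

By (6), it holds at $s$ with $(H(s),\sigma^2)$. Take $J$ steps with $h=(\lambda-1)/J$. The total decrease of $t$ is at most $18A^2/J\le\sigma^2/2$, which also justifies the assumption on $a$ at every step. ∎

### C. Correlation with the Information Bit

Equation (7) makes $\bar F$ close to a polynomial of degree $\mathcal O(\log B)$ on most codewords. The polynomial may be very large on the remaining ones. Random finite differences avoid those codewords, in the spirit of random restrictions for Boolean circuits [21].

**Proposition 3.3 (Correlation bound for unrestricted weights).** *There is $c_0=c_0(\nu,\sigma)>0$ such that every $(\nu,d)$-source and every ridge predictor of width $B\le2^{c_0d}$ satisfy*
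$$|\mathbb E[VF(Y)]|\le3\cdot2^{-c_0d}\,\|F(Y)\|_2.\tag{8}$$

*Proof.* Normalize $\|F(Y)\|_2=1$. The claim is trivial if $c_0d<1$. Otherwise let $m=\lceil c_0d\rceil\le2c_0d$ and $D=(J(\nu+3)+1)m$. Let $P$ be the Taylor polynomial of $\bar F$ at the origin of degree $D$. Cauchy's estimate for $\lambda\mapsto\bar F(\lambda s)$ gives
$$|\bar F(s)-P(s)|\le(2\Gamma(s))^JH(s)\,2^{-D}.\tag{9}$$

By Markov's inequality, some signal $s_0$ has $H(s_0)\le2$ and $\Gamma(s_0)\le3B^\nu$. Apply (7) to $s_0$ with $\lambda=0$. Together with (4) and Proposition 3.1, this yields
$$\|P(S)\|_2\le2(6B^\nu)^JB^\nu\sum_{k\le D}\Big(\frac{A}{\sqrt2\,\sigma}\Big)^k\le C_1^m,\tag{10}$$
where $C_1$ depends only on $\nu$ and $\sigma$.

Draw independent copies $c^1,\dots,c^m$ of the word in (S2). For functions on the coset, define
$$\Delta f(x)=2^{-m}\sum_{b\in\{0,1\}^m}(-1)^{b_1+\dots+b_m}f\Big(x+\sum_lb_lc^l\Big).$$
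This operator is an orthogonal projection, and $\Delta V=V$. Thus $\mathbb E[VF(Y)]=\mathbb E[V\Delta\bar F]$ and $\|\Delta\bar F\|_2\le1$.

On the coset, $P$ is a combination of orthogonal characters, each a product of at most $D$ coordinates of $S$. The operator $\Delta$ retains a character only if every $c^l$ flips it. This has probability at most $(D/d)^m$. By (10),
$$\mathbb E|\Delta P|\le(D/d)^{m/2}C_1^m\le2^{-m}$$
when $c_0$ is small enough.

Each of the $2^m$ points in the definition of $\Delta$ is uniform on the coset. By Proposition 3.1, all of them have $\Gamma\le2^{(\nu+2)m}$, except with probability $2^{1-3m}\le2^{-2m}$. The exceptional event contributes at most $2^{-m}$ to $\mathbb E|\Delta\bar F|$ by Cauchy–Schwarz. On its complement, (9) bounds $|\Delta\bar F-\Delta P|$ by $2^{-m}$ times an average of values of $H$, whose expectation is at most one. The three contributions total at most $3\cdot2^{-m}$. ∎

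## IV. Width Required for Posterior Regression

### A. Disjoint Votes in the SC Recursion

The SC recursion for position $i$ is a binary tree of height $n$. Each node at height $m$ carries a bit $b$ and a log-likelihood ratio $L$. The latter depends on a private set of $2^m$ channel outputs and on fewer than $2^m$ parities of the prefix. It is $(2/\sigma^2)$-Lipschitz in each output. Channel symmetry and $1-\tanh t\le e^{-t}$ give, for every transmitted codeword,
$$\mathbb E\big[1-(-1)^b\tanh(L/2)\big]\le\mathbb E\,e^{-(-1)^bL/2}=Z_i^{(m)}.\tag{11}$$

At a digit 0, the bit of a node is the sum modulo two of its children's bits. At a digit 1, it equals each child's bit up to a prefix parity. Suppose that digits $m+1,\dots,m'$ contain $a$ ones and $z$ zeros. By induction, a bit at height $m'$ has $2^a$ representations as a prefix parity plus $2^z$ bits at height $m$, and these use disjoint sets of nodes. An estimate based on one representation is termed a *vote*. Given the codeword, the votes for a bit are independent.

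**Proposition 4.1 (An ONN for each reliable position).** *For large $N$, every position with $Z_i\le N^{-2}$ has an ONN with*
$$\log B=\mathcal O\Big(\frac{N\log^2N}{\log(1/Z_i)}\Big),\qquad E_i=\mathcal O(1/N),\qquad P_i\le Z_i^{1/40}+e^{-\Omega(N^2)}.$$

*Proof.* Let $m$ be the first height with $Z_i^{(m)}\le N^{-2}$, and let $G$ be the number of votes for $u_i$ from that height. By (P1), $Z_i^{(m)}\ge N^{-4}$ and $Z_i\ge N^{-4G}$. Each vote therefore reads
$$\ell=N/G\le\frac{4N\log N}{\log(1/Z_i)}$$
channel outputs. Take as the vote $t$ the product of its factors $\tanh(L/2)$, signed to estimate $V_i$. By (11), $\mathbb E[1-V_it]\le1/N$.

Appendix A, with $\tau=2N$, approximates each vote within $1/\tau$ by an ONN of width $N^{\mathcal O(\ell)}$. Let $F_i$ be the average of these networks. The observation leaves $[-\tau,\tau]^N$ with probability $e^{-\Omega(N^2)}$, and $|F_i|\le N^{\mathcal O(N)}$ everywhere. Hence $E_i\le\mathbb E(F_i-V_i)^2=\mathcal O(1/N)$.

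Inside this cube, an error requires at least $G/8$ votes with $1-V_it\ge1/4$. Its probability is at most $2^G(4/N)^{G/8}\le N^{-G/10}\le Z_i^{1/40}$. ∎

### B. The Width Law

**Proposition 4.2 (Width law).** *Fix $\sigma>0$ and $0<R<I$, and use the standard information set.*

1. *For every $\eta>0$ there is $\theta>0$ with the following property. If $\log_2\log_2B\le n-e_n-\eta\sqrt n$, then every bank of width-$B$ ridge predictors has $E_i\ge1-o(1)$ at $\theta N$ or more information positions.*
2. *Some ONN bank with $\log_2\log_2B\le n-e_n+o(\sqrt n)$ has $\max_iE_i=\mathcal O(1/N)$ and $P_{\rm BLER}\le2^{-2^{e_n-o(\sqrt n)}}$.*

*In particular, for fixed $\varepsilon\in(0,1)$, the least ONN width with $\max_iE_i\le\varepsilon$ satisfies*
$$\log_2\log_2B=\frac n2-\frac{\sqrt n}2\,\mathrm Q^{-1}(R/I)+o(\sqrt n).\tag{12}$$

*Proof.* Part 2 follows from Proposition 4.1, (1) and (2).

For part 1, let $t=\mathrm Q^{-1}(R/I)+\eta$ and define $\theta$ by $I\,\mathrm Q(t)=R-3\theta$. By (P1), the event $Z_i\le1/2$ differs with probability $o(1)$ from an event determined by the first $\lfloor n^{1/4}\rfloor$ digits. Apply the central limit theorem to the other digits. The fraction of positions with $Z_i\le1/2$ and at least $n/2+t\sqrt n/2$ ones then tends to $R-3\theta$.

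For large $N$, every information position has $Z_i\le1/2$. More than $2\theta N+2$ of them therefore have
$$d_i\ge2^{\,n-e_n-\eta\sqrt n/2}.$$
The first $\lceil\theta N\rceil$ of these have $k_i\ge\theta N$. At these positions, Proposition 2.1 gives a bounded $\nu$, and $B\le2^{c_0d_i}$ for large $N$. Apply (8) for each prefix and average. Since $\mathbb E[r_i^\star F_i]=\mathbb E[V_iF_i]$,
$$E_i=\mathbb E(r_i^\star)^2-2\mathbb E[V_iF_i]+\|F_i\|_2^2\ge\mathbb E(r_i^\star)^2-9\cdot4^{-c_0d_i}.$$
Finally, $1-\mathbb E(r_i^\star)^2$ is the least MSE for estimating $V_i$. The SC decision bounds it by $4Z_i=o(1)$. ∎

The second-order terms in (1) and (12) have opposite signs. The logarithm of the required width and the logarithm of the inverse SC BLER thus have product $N\,2^{o(\sqrt n)}$.

## V. Sequential Reliability and Depth

### A. A Block-Error Floor for One Hidden Layer

Proposition 3.3 does not by itself restrict decision errors. A predictor could have the correct sign almost always and lose its correlation through enormous values on rare inputs. For ReLU predictors, Appendix B removes such values by an affine change of the input that has a controlled likelihood ratio.

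**Proposition 5.1 (From correlation to decision errors).** *There are $c_1,C>0$, depending only on $\nu$ and $\sigma$, with the following property. For every $(\nu,d)$-source and every ReLU predictor with $2BN\le2^{c_1d}$, the sign decision for $V$ errs with probability at least $\exp(-C\log^2(2BN))$.*

The proof is given in Appendix B.

**Proposition 5.2 (Block-error floor).** *Fix $\sigma,R>0$. There is $C>0$ such that, for large $N$, every monotone information set with $|\mathcal A|\ge RN$ and every bank of ReLU predictors of any width $B\ge1$ satisfy*
$$P_{\rm BLER}\ge\exp\big(-C\log^2(BN)\big).\tag{13}$$
*For fixed $\beta>0$, BLER at most $2^{-N^\beta}$ therefore requires $B\ge2^{\Omega(N^{\beta/2})}$.*

*Proof.* All but $o(N)$ positions have $d_i\ge N^{0.4}$. The first such information position has $k_i\ge RN/2$. If $2BN\le2^{c_1d_i}$, apply Propositions 2.1 and 5.1 for each prefix, and then use (2).

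Otherwise $\log^2(BN)=\Omega(N^{0.8})$. Even with all other source bits revealed, the two candidate codewords differ in only $N/d_i\le N^{0.6}$ coordinates. Hence $P_i\ge\mathrm Q(N^{0.3}/\sigma)=\exp(-\mathcal O(N^{0.6}))$, which again implies (13). ∎

Clipping preserves signs, so (13) also covers the clipped ONNs certified in [1].

### B. Polynomial Size with Four Hidden Layers

Additional layers can round intermediate votes before their parities are formed.

**Proposition 5.3 (Removing the floor).** *Fix $\sigma>0$, $0<R<I$ and $0<\beta<1/2$. For large $N$, deleting $o(N)$ positions from the standard set leaves a monotone set with the following property. A bank of ReLU networks with four hidden layers and $N^{2+o(1)}$ neurons per predictor has $P_{\rm BLER}\le2^{-N^\beta}$.*

*Proof.* Let $m_2=\lceil10\log_2n\rceil$, $m_1=\lceil10\log_2m_2\rceil$ and $\beta<\beta'<1/2$. Retain the information positions that satisfy three conditions:

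1. $Z_i^{(m_1)}\le2^{-4m_2}$.
2. At least $m_2/3$ of the digits $m_1+1,\dots,m_2$ are ones.
3. At least $\beta'n$ of the later digits are ones.

The retained set is monotone by (P3). By (P1) and (P2), the first condition fails for only $o(N)$ positions with $Z_i\le1/2$. The law of large numbers handles the other two.

*First layer.* Estimate each bit at height $m_1$ by $(1-\tanh(L/2))/2$, using Appendix A with $\tau=2^{m_2+4}$. Each estimate needs $N\tau^{\mathcal O(2^{m_1})}=N^{1+o(1)}$ neurons. By (11) and Markov's inequality, its error exceeds $2^{-m_2-2}$ with probability at most $2^{-2m_2}$.

*Second layer.* With $\mathcal O(N)$ neurons, construct a function into $[-1,1]$ that equals $(-1)^k$ on $[k-1/4,k+1/4]$ for all integers $0\le k\le2N$. Apply it to the sum of the estimates and prefix bits in each representation of a bit at height $m_2$. The resulting vote equals the true sign exactly, except with probability $2^{-m_2}$.

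*Third layer.* Each bit at height $m_2$ has $G\ge2^{m_2/3}\ge n^3$ votes. Clip their sum to $[-1,1]$. The result is exact unless at least $G/3$ votes are inexact. This has probability at most $2^G2^{-m_2G/3}\le2^{-n^3}$.

*Fourth layer.* Form the $G'\ge N^{\beta'}$ votes for $V_i$ from these results in the same way as in the second layer, and output their average. Each vote is inexact with probability at most $N2^{-n^3}$, so $P_i\le2^{-G'}$. Equation (2) gives the BLER bound.

Each layer has at most $N$ modules of size $N^{1+o(1)}$. Another $N$ neurons per layer forward the prefix. ∎

Proposition 5.2 applies to the same information set, so the comparison between one and four hidden layers holds on a single code.

## VI. Conclusion

For standard polar codes on the Gaussian channel, posterior regression with one hidden layer requires width $2^{N^{1/2+o(1)}}$. Its second-order term mirrors that of the SC error exponent. With ReLU activations, the limitation also appears as a BLER floor that holds for all real weights. Four hidden layers remove this floor at polynomial size and vanishing rate loss.

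The block-error analysis is not tight. For BLER $2^{-N^{1/2-o(1)}}$, the proved bounds on $\log B$ are $N^{1/4-o(1)}$ and $N^{1/2+o(1)}$. Whether polynomial width permits any vanishing BLER remains open. Systematic encoding and networks with two or three hidden layers are not covered.

## Appendix A: Approximation of Local Functions

Let $f:\mathbb R^\ell\times\{0,1\}^{\ell+1}\to[-1,1]$ be $\mathcal O(1)$-Lipschitz in each real argument, and let $\tau\ge\ell+2$. Substitute prefix parities for the binary arguments. Then an ONN of width $N\tau^{\mathcal O(\ell)}$ approximates $f$ within $1/\tau$ on $[-\tau,\tau]^\ell$ and is bounded by $\tau^{\mathcal O(\ell)}$ everywhere.

To see this, extend $f$ from the cube by reflection, with period $4\tau$ in each real argument. Fejér means of degree $\tau^{\mathcal O(1)}$ in each argument have uniform error at most $1/(2\tau)$. Expand the binary arguments in characters. The result is a sum of $\tau^{\mathcal O(\ell)}$ terms
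$$a\cos\Big(\omega\cdot y+\pi\sum_{j\in\mathcal T}u_j+\vartheta\Big),\qquad|a|\le1.$$
On the cube, each cosine argument ranges over an interval of length $N\tau^{\mathcal O(1)}$. Interpolate the cosine there with mesh $\tau^{-\mathcal O(\ell)}$ and extend it by constants. Each breakpoint costs one ReLU neuron.

## Appendix B: Proof of the Error Floor

This appendix proves Proposition 5.1. Steps 1–3 find a region where a dominant group of neurons is visible and the heavier groups are harmless. Step 4 moves the observation into this region. Steps 5–8 show that correct signs there would contradict (8).

Put $q=2BN$. Since $q\ge d\ge1/c_1$, a small $c_1$ makes $q$ exceed any given function of $\nu$ and $\sigma$. Let
$$M=q^\mu,\qquad g_l=M^{-l},$$
where $\mu$ is a large absolute constant. Write $a\lesssim b$ if $a\le q^\kappa b$ for an absolute constant $\kappa$ independent of $\mu$. Constants in $\mathcal O(\cdot)$ may depend on $\nu,\sigma,\mu$. An event is *negligible* if its probability is $\lesssim M^{-50}$. In particular, $|Y|>q$ is negligible.

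For an affine function $f(x)=w\cdot x+b$, let $\|f\|=|w|+|b|$. If $X$ is Gaussian and its mean, covariance and inverse covariance are all $\lesssim1$, then for $f\ne0$,
$$\mathbb P(|f(X)|\le\eta\|f\|)\lesssim\eta.\tag{14}$$
Indeed, either the standard deviation or the absolute mean of $f(X)$ is $\gtrsim\|f\|$. Conditioning on $S$ extends (14) to $Y$.

*1) Clusters of neurons:* Write $F$ as an affine function plus $\sum_jc_j(\lambda_j)_+$, where each $\lambda_j$ is affine with a unit gradient. Outside negligible events, $F$ will be evaluated only on $|x|\le q^2$. Neurons with $|\lambda_j(0)|>q^2$ are affine there and are moved into the affine part. Add one neuron with $c_j=0$ and $\lambda_j(0)=0$. At most $q$ neurons remain.

Join $j$ and $k$ if $\min_\pm\|\lambda_j\pm\lambda_k\|\le g_1$. The connected components are the *level-1 clusters*. In each, choose a representative with gradient $v$, oriented to have a nonnegative offset. Rescale every member so that its derivative along $v$ is one. This changes only $c_j$ and the affine part. For $l\ge2$, the *level-$l$ clusters* are the components of the relation $\|\lambda_j-\lambda_k\|\le g_l$ inside a level-1 cluster.

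Clusters are nested, and a level-$l$ cluster has diameter $\lesssim g_l$. Each cluster $C$ carries its level $l$ and a representative $\lambda_C$. Define
$$\ell_C=\sum_{j\in C}c_j\lambda_j=\alpha_C\lambda_C+\tau_C,\qquad\alpha_C=\sum_{j\in C}c_j.$$
The function $\tau_C$ is constant along $v$. The *amplitude* of $C$ is $g_l|\alpha_C|+\|\tau_C\|$.

*2) Selection of a level-1 cluster:* Order the level-1 clusters by the largest amplitude among their level-11 subclusters, in decreasing order. Let $\gamma$ be the centered isotropic Gaussian measure with variance $T^2=C_0\log q$, where $C_0$ is fixed in Step 4. Intersect the halfspaces $\{\lambda_U\ge M^{-1/2}\}$ over the clusters $U$ in this order. The added neuron makes the final measure at most $1/2$. Let $U_1$ be the first cluster whose halfspace removes measure at least $1/(8q)$, and write $\lambda_{U_1}(x)=v\cdot x+b$.

The intersection $K'$ of the earlier halfspaces has measure at least $7/8$. It has measure at least $1/(16q)$ on each side of $\{\lambda_{U_1}=0\}$. In particular, $b=\mathcal O(\log q)$. Let $\gamma'$ be the marginal of $\gamma$ on $v^\perp$. By Prékopa's theorem, the $\gamma'$-measure of parallel sections of a convex set is log-concave [22]. Hence
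$$K_0=\{y\in v^\perp:y-bv\in K'\}\quad\text{satisfies}\quad\gamma'(K_0)\ge\frac1{16q}.$$

For $j\in U_1$, write $\lambda_j(y+tv)=t-h_j(y)$ and call $h_j(y)$ its *height*. By (14), a subset of $K_0$ of measure at least $1/(32q)$ consists of *generic* points, meaning that
$$\|h_j-h_k\|\lesssim|h_j(y)-h_k(y)|\lesssim\|h_j-h_k\|\qquad(j,k\in U_1).$$

*3) Descent through the clusters:* Fix a generic $y\in K_0$. The state of the descent is a level-$k$ cluster $U_k$, with $k\in\{1,9,17,\dots\}$, and a level-$(k+10)$ cluster $C^\ast\subseteq U_k$ of amplitude $W$. Initially $C^\ast$ is a level-11 subcluster of $U_1$ with the largest amplitude. Ties are broken by a fixed rule.

A *round* starts at a level $l\equiv1\pmod{16}$. Choose a level-$(l+16)$ subcluster of $U_l$ with the most neurons. The *block* of the round consists of the neurons of $U_l$ linked to it by chains of heights with gaps at most $g_{l+15}$. By genericity, every cluster of level at least $l+16$ lies inside or outside the block.

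The round makes two moves. A move from $U_k$ examines the level-$(k+18)$ subclusters of $U_k$ outside the block. If none has amplitude above $W$, the descent stops. Otherwise the one with the largest amplitude becomes $C^\ast$, and $U_{k+8}$ is the level-$(k+8)$ cluster containing it. After both moves, $U_{l+16}$ lies outside the block, so it has at most half as many neurons as $U_l$. The descent thus stops within $1+\log_2q$ rounds, at some $U_J$ with $J=\mathcal O(\log q)$.

From now on $C^\ast$ and $W$ denote the final values. Let $h^\ast$ be the height function of $\lambda_{C^\ast}$. The neurons are partitioned into the following *cells*:

- the level-11 clusters outside $U_1$;
- the level-$(k+18)$ clusters in $U_k\setminus U_{k+8}$, for $k<J$;
- the level-$(J+18)$ clusters in $U_J$.

A cell is *light* if its amplitude is at most $W$, and *heavy* otherwise. A heavy cell inside $U_1$ belongs to the block of the round containing its move, since otherwise that move would have examined it. Heavy cells therefore have three types.

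- **(a)** The cell lies in a level-1 cluster that precedes $U_1$.
- **(b)** The cell belongs to a round starting at $l\le J-8$. The final $C^\ast$ lies outside the block of this round. Its height is therefore on one side of the whole block, and
$$\pm(h^\ast(y)-h_j(y))\ge g_{l+15}\tag{15}$$
for every $j$ in the cell, with a single sign for the round.
- **(c)** The cell belongs to a round starting at $J$. Let $\mathcal E$ be the union of these cells. By genericity, $\mathcal E$ has diameter $\lesssim g_{J+15}$. In this case every level-$(J+10)$ subcluster of $U_J$ has amplitude at most $W$, by the initial choice or by the preceding move.

The cluster $C^\ast$ determines the cells and their types. The number of choices for $C^\ast$ and the signs in (15) is $\lesssim1$. Fix a choice that occurs on a set of measure $\gtrsim1$. Let $K$ be the polyhedron of all $y\in K_0$ that satisfy (15). Then $\gamma'(K)\gtrsim1$.

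*4) Change of input:* Let $a$ and $\Sigma$ be the mean and covariance of $\gamma'$ conditioned on $K$, and let $s_r$ be the eigenvalues of $\Sigma/T^2$. The relative entropy of this conditional law is $\log(1/\gamma'(K))$. A Gaussian maximizes entropy at fixed covariance, so
$$\frac{|a|^2}{2T^2}+\frac12\sum_r(s_r-1-\log s_r)\le\log\frac1{\gamma'(K)}.$$
Let $\Lambda$ have the eigenvectors of $\Sigma$ and eigenvalues $\min\{1,2\sqrt{s_r}\}$. The inequality implies
$$|a|=\mathcal O(\log q),\qquad\operatorname{rank}(\mathrm{Id}-\Lambda)=\mathcal O(\log q),\qquad\det\Lambda\gtrsim1.$$
In particular, $\Lambda^{-1}$ has norm $\lesssim1$. Write $Y=Y'+Y_vv$ with $Y'\in v^\perp$. Put $\epsilon=g_{J+10}$ and
$$X'=a+\Lambda Y',\qquad X=X'+\big(h^\ast(X')+q^3\epsilon Y_v\big)v.$$

Let $f\ge0$ be a defining inequality of $K$. Under a log-concave law, the $L^2$ norm of an affine function is at most an absolute constant times its $L^1$ norm (Borell's lemma [22]). Thus $|\Sigma^{1/2}\nabla f|\le C_2f(a)$ and $|\Lambda\nabla f|\le2C_2f(a)/T$. Since $Y$ is subgaussian, a large $C_0$ makes $X'\notin K$ negligible.

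Suppose that $X'\in K$ and $|Y|\le q$. Then $|X-(X'-bv)|\lesssim g_1$, so every neuron of type (a) is active at $X$. In (15), $\epsilon\le g_{l+18}$, so every neuron of type (b) also has a fixed sign at $X$.

Next write $X-Y=a_0+EY$. Here $|a_0|=\mathcal O(\log q)$, and the matrix $E$ has rank $\mathcal O(\log q)$ and operator norm $\mathcal O(1)$. Also $\det(\mathrm{Id}+E)=q^3\epsilon\det\Lambda\ge e^{-\mathcal O(\log^2q)}$. Given $S$, the ratio of the density of $X$ to that of $Y$, evaluated at $X$, is
$$\frac1{\det(\mathrm{Id}+E)}\exp\Big(\frac{|X-Y|^2+2\sigma\,\xi\cdot(X-Y)}{2\sigma^2}\Big).$$
The exponent involves $\mathcal O(\log q)$ one-dimensional projections of $Y$ and $\xi$. Outside a negligible event, each is $\mathcal O(\sqrt{\log q})$, and the ratio is $e^{\mathcal O(\log^2q)}$.

Assume now that Proposition 5.1 fails with a sufficiently large $C$. The decision based on $F(X)$ then errs only on a negligible event.

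*5) The merged predictor:* For affine $f$, write $\tilde f(Y)=f(X)$. Define
$$G=G_0+\sum_C\tilde\ell_C\,\mathbb I(\tilde\lambda_C>0).$$
The sum runs over the light cells and, if it is nonempty, over $\mathcal E$ with any member as its representative. The affine function $G_0$ collects the affine part of $F$ and the active neurons of types (a) and (b).

For any neuron, put $\psi_j(y)=\lambda_j(y+h^\ast(y)v)$. Then
$$\tilde\lambda_j(Y)=\psi_j(X')+(\partial_v\lambda_j)\,q^3\epsilon Y_v .$$
Inside $U_1$, $\psi_j=h^\ast-h_j$. Thus $\|\psi_j\|\lesssim g_k$ on $U_k$, and $\|\psi_j\|>g_{k+8}$ on $U_k\setminus U_{k+8}$. Outside $U_1$, the identity $\lambda_j=(\partial_v\lambda_j)\lambda_{C^\ast}+\psi_j$ gives $\|\psi_j\|\gtrsim g_1$. Otherwise the two functions, normalized to unit gradients, would have been joined in Step 1. Consequently, a light cell of level $r$ satisfies
$$\|\tilde\lambda_C\|\lesssim M^{18}g_r,\qquad|\partial_v\tilde\lambda_C|\lesssim M^8g_r,\tag{16}$$
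and, if it lies outside $U_J$,
$$\|\tilde\lambda_C\|\gtrsim M^{10}g_r.\tag{17}$$

The term of a light cell is $\alpha_C(\tilde\lambda_C)_++\tilde\tau_C\mathbb I(\tilde\lambda_C>0)$. By (16), its first part has Lipschitz constant $\lesssim M^{18}W$, and $\lesssim M^8W$ along $v$. Its second part is $\lesssim W$ on $|Y|\le2q$.

The function $\ell_{\mathcal E}$ is the sum of $\ell_C$ over the level-$(J+10)$ subclusters of $U_J$, minus the sum over the light cells of $U_J$. By (c), $\|\tilde\ell_{\mathcal E}\|\lesssim M^{18}W$. Hence $\|G-G_0\|_2\lesssim M^{18}W$. Since (14) gives $\|G_0\|_2\lesssim\|G_0\|_1$,
$$\|G\|_2\lesssim\|G\|_1+M^{18}W.\tag{18}$$

*6) Effect of merging:* For each $C$ in the sum, let $\mathcal B_C$ be the part of $\{|Y|\le q\}$ where its members do not all have the same activation indicator. Outside these sets and a negligible event, $G(Y)=F(X)$. Choose an independent random step $\zeta$ according to two cases.

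- If $C$ lies outside $U_J$ and has level $r$, then $|\tilde\lambda_C|\lesssim g_r$ on $\mathcal B_C$. By (17), this set is empty or lies in a slab of width $\lesssim M^{-10}$. Its probability is $\lesssim M^{-10}$. Take $\zeta$ uniform in the ball of radius $M^{-9}$.
- If $C\subseteq U_J$, then $|\tilde\lambda_C|\lesssim g_{J+15}$ on $\mathcal B_C$, and $\partial_v\tilde\lambda_C=q^3\epsilon$. The set meets each line parallel to $v$ in length $\lesssim M^{-5}$, and its probability is $\lesssim M^{-5}$. Take $\zeta$ uniform on $[-M^{-4},M^{-4}]\,v$.

In both cases, $\mathbb P(z+k\zeta\in\mathcal B_C)\lesssim M^{-1}$ for every $z$ and $k\in\{\pm1,\pm2\}$.

For one choice of sign, $\mathbb I(\tilde\lambda_{\mathcal E}>0)$ is constant on $z$, $z\pm\zeta$ and $z\pm2\zeta$. The second difference at these points annihilates $G_0$ and the term of $\mathcal E$. For $|z|\le q$, Step 5 therefore gives
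$$|G(z)|\le2\sum_{k=\pm1,\pm2}|G(z+k\zeta)|+e,$$
where $e\lesssim M^9W$ in the first case and $e\lesssim M^4W$ in the second.

The logarithm of the density of $Y$ has gradient at most $(|z|+\sqrt N)/\sigma^2$. These shifts thus change the density by a factor of at most two. Integrate over $\mathcal B_C$, change variables and average over $\zeta$. Both cases give
$$\mathbb E\big[|G|\,\mathbb I(Y\in\mathcal B_C)\big]\lesssim M^{-1}(\|G\|_1+W).\tag{19}$$

*7) Visibility of the dominant cluster:* This step proves
$$\|G\|_1\gtrsim W.\tag{20}$$
By (14), the following holds with probability at least $1/2$. First, $|X'|\le2q$ and $|v\cdot S|\le4\nu$. Second, each function $h_j-h_k$, $\psi_j$ and $\tau_{C^\ast}$ has absolute value at $X'$ that is $\gtrsim$ its norm. Condition on such values of $S$ and $Y'$.

On the line $X'+tv$, the breakpoints of $C^\ast$ lie within $2q^2\epsilon$ of $h^\ast(X')$. Every other breakpoint is farther than some $\varrho$ from all of them, where $\epsilon\lesssim\varrho\le\epsilon$. For neurons of $U_1$, this follows from the separation of level-$(J+10)$ clusters. For the others, it follows from $\|\psi_j\|\gtrsim g_1$.

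Divide the breakpoints of $C^\ast$ into runs by cutting at gaps longer than $\varrho$. Each run is flanked by two intervals of length $\varrho$ on which $F$ is affine in $t$. The difference of these two affine functions is $\sum c_j(t-h_j)$ over the run. Summing over all runs gives $\alpha_{C^\ast}(t-h^\ast)+\tau_{C^\ast}(X')$. One of the flanking functions $p$ therefore has
$$|p(h^\ast)|+\epsilon|p'|\gtrsim W.$$
Its interval has length $\gtrsim\epsilon$ and lies within $q^3\epsilon$ of $h^\ast$. Hence $|p|\gtrsim W$ on half of it. This half corresponds to a subset of $\{|Y_v|\le1\}$ of length $\gtrsim1$, where the conditional density of $Y_v$ is $\gtrsim1$.

Thus $|F(X)|\gtrsim W$ with probability $\gtrsim1$. Since $\mathbb P(G(Y)\ne F(X))\lesssim M^{-5}$, (20) follows.

*8) Contradiction:* Outside the sets $\mathcal B_C$ and a negligible event, $VG=|G|$. By Cauchy–Schwarz, (18) and (20), the negligible event carries a fraction $\lesssim M^{-7}$ of $\|G\|_1$. By (19) and (20), the sets $\mathcal B_C$ carry a fraction $\lesssim M^{-1}$. For large $\mu$,
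$$\mathbb E[VG]\ge\tfrac12\|G\|_1\ge M^{-19}\|G\|_2.$$
Also $\|G\|_2>0$. Otherwise $F(X)=0$ with probability near one, and a constant decision cannot predict the uniform sign $V$.

Each term $\tilde\ell\,\mathbb I(\tilde\lambda>0)$ is the $L^2$ limit of $((\tilde\lambda+t\tilde\ell)_+-(\tilde\lambda)_+)/t$ as $t\downarrow0$. So $G$ is an $L^2$ limit of ridge predictors of width at most $2q+1$. For small $c_1$, this width is at most $2^{c_0d}$, and Proposition 3.3 gives $q^{-19\mu}\le3\cdot2^{-c_0d}$. This contradicts $q\le2^{c_1d}$ when $c_1$ is small enough. ∎

## References

[1] H. Zhu, W. Xu, and X. You, "A framework for learning and reliability certification in neural polar decoding," arXiv:2604.27689, 2026.

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

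[3] E. Arıkan and E. Telatar, "On the rate of channel polarization," in *Proc. IEEE ISIT*, 2009.

[4] S. H. Hassani, R. Mori, T. Tanaka, and R. Urbanke, "Rate-dependent analysis of the asymptotic behavior of channel polarization," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013.

[5] M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, "Algebraic properties of polar codes from a new polynomial formalism," in *Proc. IEEE ISIT*, 2016.

[6] I. S. Reed, "A class of multiple-error-correcting codes and the decoding scheme," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.

[7] V. Guruswami and P. Xia, "Polar codes: Speed of polarization and polynomial gap to capacity," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[8] H.-P. Wang and I. Duursma, "Log-logarithmic time pruned polar coding," *IEEE Trans. Inf. Theory*, vol. 67, no. 3, 2021.

[9] T. Gruber, S. Cammerer, J. Hoydis, and S. ten Brink, "On deep learning-based channel decoding," in *Proc. CISS*, 2017.

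[10] S. A. Hebbar *et al.*, "CRISP: Curriculum based sequential neural decoders for polar code family," in *Proc. ICML*, 2023.

[11] Y. C. Gültekin *et al.*, "On the optimality of single-label and multi-label neural network decoders," arXiv:2503.18758, 2025.

[12] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proc. COLT*, 2016.

[13] I. Safran, D. Reichman, and P. Valiant, "Depth separations in neural networks: Separating the dimension from the accuracy," in *Proc. COLT*, 2025.

[14] C. Bortolotto, F. Ganacim, and R. I. Oliveira, "Depth separation for neural networks under Gaussian measure," arXiv:2610.28800, 2026.

[15] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877, 2026.

[16] Z. Zhu and J. Ren, "Depth separation and sharp approximation bounds under product distributions," arXiv:2612.41251.

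[17] A. Song, "Sum of Gaussian vectors and large sets," arXiv:2602.22342, 2026.

[18] D. M. Hua, A. Song, and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908, 2026.

[19] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[21] N. Linial, Y. Mansour, and N. Nisan, "Constant depth circuits, Fourier transform, and learnability," *J. ACM*, vol. 40, no. 3, 1993.

[22] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. Amer. Math. Soc., 2014.
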